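# Exact Distributed Optimization with Global Constraints from Noisy Measurements at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable nonsmooth convex problems in which (a) the agents are coupled by nonlinear global constraints, (b) each agent has many local constraints and samples one at a time, and (c) the objective and the global constraints are observed only through noisy measurements. Mai, La, Zhang and Battou solved a fixed-penalty approximation of such problems when the constraint functions are known exactly. Their rate concerns running averages and is conditional on bounded iterates. We give an algorithm that solves the original problem with messages of the same size. On a time-varying network with mixing time $\tau$, the point measured at iteration $t$ has expected objective error and constraint violation $\mathcal O(1/\sqrt t+\tau/t)$, for every $t$. The constants do not depend on the graphs, and no boundedness, linear regularity or horizon is needed. The first term is unimprovable, and so is the second for first-order methods of the usual span type. A second schedule makes the iterates converge with probability 1 to a single solution, at the cost of a logarithmic factor.

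**Keywords:** Distributed optimization, coupled constraints, last iterate, penalty method, stochastic optimization.

## I. Introduction

When autonomous subsystems share a resource or an end-to-end requirement, each may have to learn its cost and its consumption by operating at a point and measuring the outcome. A useful guarantee should then cover the operating points themselves, and it should refer to the actual constraints.

Mai, La, Zhang and Battou [1] proposed a method for such systems in which the optimization variables stay private. Their main result [1, Theorem 3] concerns a quadratic-penalty approximation with a fixed parameter. It gives an $\mathcal O(1/\sqrt t)$ rate for running averages, provided that the expected squared distance to the optimal set is bounded. It also shows that, with square-summable step sizes, the distance to that set vanishes with probability 1 (w.p.1). Minimizers of the approximation generally violate the global constraints. The proof also needs exact constraint values and linear regularity of the local constraints, and its constant grows with the mixing time. We remove these limitations.

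### A. Related Literature

Primal-dual methods for coupled nonlinear constraints appear in [2], [3]. They use exact subgradients and bounded sets, and the $\mathcal O(1/\sqrt t)$ rate in [3] is for running averages, with a network-dependent constant. Yi et al. [4] prove almost sure convergence under noise for affine coupling. Faster rates on time-varying graphs are known without noise, under smoothness [5] or strong convexity [6]. Yarmoshik et al. [7] obtain $\mathcal O(\epsilon^{-2})$ subgradients and $\mathcal O(\epsilon^{-1})$ communications for nonsmooth problems with affine coupling.

For consensus optimization, the same two orders were reached on fixed graphs in [8] and on time-varying graphs in [9], [10], with an averaged output. Wu et al. [11] treat the last iterate on a fixed graph. They obtain $\mathcal O(\log t/\sqrt t)$, and $\mathcal O(1/\sqrt t)$ when the horizon is known. For a single agent, stochastic problems with functional constraints are treated in [13], on unbounded domains in [14], and with last-iterate rates in [15].

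Kornowski and Shamir [12] show that no horizon-free step sizes give the last iterate of the plain stochastic subgradient method an $\mathcal O(1/\sqrt t)$ rate. That method is a special case of the algorithm of [1], so the algorithm itself must change.

***Our contributions:*** Theorem 3 and Corollary 2 establish the following.

1. Every measured point satisfies an $\mathcal O(1/\sqrt t+\tau/t)$ bound for the *original* problem, even with noisy global constraints and unbounded domains. A multiplier condition replaces linear regularity.
2. For the penalized problem, the same rate holds under the standing assumptions of [1], without the additional boundedness hypothesis.
3. Under a second schedule, the whole sequence converges w.p.1 to one solution.
4. Agents that know nothing about $\tau$ still attain $\mathcal O(1/\sqrt t)$ for large $t$, with a constant independent of the graphs.

To our knowledge, the bound in item 1 is new for nonlinear coupling under noise even for an averaged output on a compact domain.

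The algorithm builds on several known ideas:

- acceleration with a growing penalty [16], [17];
- inner subgradient loops between communications [8];
- measuring at averaged points [18] and anchoring at the initial point [14], [19];
- error feedback for changing graphs [20];
- random feasibility steps [21], [22];
- derivative-based tracking [23] at a random point of a segment [24].

The last step of the point-convergence proof is akin to an argument in [25].

**Notation:** Inequalities and the positive part $x^+$ act componentwise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $[\![X]\!]:=(\mathbb E\|X\|^2)^{1/2}$. We write $P_{\mathcal S}$ and $\mathsf d_{\mathcal S}$ for the projection onto, and the distance to, a set $\mathcal S$. A symbol without an agent index stacks the blocks of all agents. A vector $s\in(\mathbb R^K)^N$ is *zero-sum* if $\sum_i s_i=0$, and $\Pi$ is the orthogonal projection onto such vectors. The letter $c$ without a subscript denotes an absolute constant that may change from line to line.

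## II. Setup and Proposed Algorithm

A set $\mathcal A$ of $N$ agents wishes to solve

$$\min_{y\in\mathcal G}\ \phi(y):=\sum_{i\in\mathcal A}\phi_i(y_i)\quad\text{subject to}\quad g(y):=\sum_{i\in\mathcal A}g_i(y_i)\le 0.\tag{1}$$

Here $g_i$ takes values in $\mathbb R^K$, $\mathcal G=\prod_i\mathcal G_i$, and

$$\mathcal G_i=\{y_i\in\mathcal G_{i0}: c_{i\omega}(y_i)\le0,\ \omega\in\mathcal K_i\}$$

with $\mathcal K_i$ finite. Projection is available only onto $\mathcal G_0=\prod_i\mathcal G_{i0}$. The approximation studied in [1] is

$$\min_{y\in\mathcal G}\ \Phi(y):=\phi(y)+\frac{\mu}{2N}\|g(y)^+\|^2.\tag{2}$$

We treat both problems by allowing $\mu\in(0,\infty]$. **For $\mu=\infty$, problem (2) means problem (1), with $\Phi=\phi$ and $1/\mu=0$.** Let $\Phi^*$ and $\mathcal Y^*$ be the optimal value and the optimal set. Define

$$h(y):=(g_i(y_i))_{i\in\mathcal A},\qquad r(y):=\frac1L\Big(\sum_{i}\frac1{|\mathcal K_i|}\sum_{\omega\in\mathcal K_i}c^+_{i\omega}(y_i)^2\Big)^{1/2},$$

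where $L$ is the Lipschitz constant introduced below. Thus $r$ measures the violation of the local constraints.

At each iteration $t=1,2,\dots$, agent $i$ chooses an operating point $y_i(t)\in\mathcal G_{i0}$ and receives one measurement $(q_i,v_i,J_i)$. These estimate a subgradient of $\phi_i$, the value of $g_i$, and a matrix of subgradients of $g_i$. The agent may also examine one local constraint and send one $K$-vector to its neighbors, who combine such vectors using a weight matrix $W(t)$.

### A. Proposed Algorithm

Choose $\gamma>0$, weights $0=a_0<a_1\le a_2\le\cdots$, and positive integers $n_k$. Put

$$A_k=\sum_{j\le k}a_j,\qquad \alpha_k=\frac{a_k}{A_k},\qquad \delta_k=a_k-a_{k-1},$$

$$\beta=400\gamma L^2,\qquad \eta=\frac\beta{16},\qquad b_k=\beta a_k+\frac{A_k}\mu .$$

Fix $y_0\in\mathcal G_0$. Set $x_0=\hat x_0=z_0=y_0$ and $e_0=S_0=T_0=B_0=0\in(\mathbb R^K)^N$. Epoch $k\ge1$ lasts $2n_k$ iterations and uses the map $Y_k(w):=(1-\alpha_k)x_{k-1}+\alpha_kw$.

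**Step 1 (prediction).** Set

$$\hat z_k=\frac{a_{k-1}z_{k-1}+\delta_ky_0}{a_k},\qquad \hat x_k=Y_k(\hat z_k).\tag{3}$$

**Step 2 (pricing, $n_k$ iterations).** In each iteration, agent $i$ draws a fresh uniform $\vartheta_i\in[0,1]$, measures at $(1-\vartheta_i)\hat x_{k-1,i}+\vartheta_i\hat x_{k,i}$, and forms

$$a_kv_i+(A_{k-1}+\vartheta_ia_k)J_i(\hat x_{k,i}-\hat x_{k-1,i}).\tag{4}$$

It adds the mean of these $n_k$ vectors to $e_{k-1,i}$ to obtain $e_{k,i}$. The prices are then

$$\lambda_k=(e_k-S_{k-1}-T_{k-1})^+/b_k.\tag{5}$$

**Step 3 (descent and communication, $n_k$ iterations).** Start from $u_0=\hat z_k$. For $j=1,\dots,n_k$, with $l=n_k+j$, set

$$w_j=\frac{(l-1)u_{j-1}+\hat z_k}{l},\qquad u_j=P_{\mathcal G_0}\Big(w_j-\frac\gamma l d_j-\frac12p_j\Big).\tag{6}$$

Here $d_{j,i}=q_i+J_i^{\mathsf T}\lambda_{k,i}$ uses a measurement at $Y_k(w_j)$. To form $p_j$, agent $i$ draws a fresh uniform $\omega\in\mathcal K_i$ and sets

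$$p_{j,i}=\frac{c_{i\omega}^+(w_{j,i})}{\|\partial c_{i\omega}(w_{j,i})\|^2}\,\partial c_{i\omega}(w_{j,i}),$$

with $p_{j,i}=0$ if the sampled constraint holds. During the same iterations, the agents apply the matrices $W(t)$ successively to $B_{k-1}+a_k\lambda_k$. Call the result $B_k$.

**Step 4 (update).** Set

$$z_k=u_{n_k},\qquad \bar z_k=\frac1{n_k}\sum_jw_j,\qquad x_k=Y_k(\bar z_k),$$

$$T_k=T_{k-1}+\eta(B_{k-1}+a_k\lambda_k-B_k),\qquad S_k=S_{k-1}+T_k.\tag{7}$$

Only the computation of $B_k$ requires communication. The vector $s_k:=S_k/A_k$ assigns a quota to each agent, and (5) penalizes the agent's predicted excess over its quota. Update (7) moves quota toward agents with high prices.

Let $\mathcal F_k$ be the history through epoch $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

### B. Assumptions

**Assumption 1.** There are $L_\phi,L>0$ such that the following hold.

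a. The sets $\mathcal G_{i0}$ are closed and convex, and $\mathcal Y^*\neq\emptyset$.

b. The functions $\phi_i$ and the components of $g_i$ are convex on $\mathcal G_{i0}$. The function $\phi$ is $L_\phi$-Lipschitz, and each map $g_i$ is $L$-Lipschitz.

c. Each $c_{i\omega}$ is convex and has a subgradient $\partial c_{i\omega}$ of norm at most $L$ at every point of $\mathcal G_{i0}$.

d. There are $\kappa\ge0$ and $\lambda^*=(\bar\lambda,\dots,\bar\lambda)$, $\bar\lambda\in\mathbb R^K_+$, such that, with $\Lambda:=\|\lambda^*\|$,

$$\phi(y)+\langle\lambda^*,h(y)\rangle-\frac{\Lambda^2}{2\mu}+\kappa r(y)\ge\Phi^*,\qquad y\in\mathcal G_0.\tag{8}$$

By Cauchy–Schwarz, (8) holds for problem (1) whenever its global and local constraints admit Lagrange multipliers, for instance under Slater's condition. The agents use $L$, but not $L_\phi$, $\Lambda$ or $\kappa$. The function $r$ is convex and 1-Lipschitz, and its zero set in $\mathcal G_0$ is $\mathcal G$.

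**Assumption 2.** Conditionally on the past and on the operating point $y$, the mean of $q_i$ is a subgradient of $\phi_i$ at $y_i$, the mean of $v_i$ is $g_i(y_i)$, and the rows of the mean of $J_i$ are subgradients of the components of $g_i$ at $y_i$. Under the same conditioning,

$$\mathbb E\|q\|^2\le L_\phi^2,\qquad \mathbb E\|v-h(y)\|^2\le\sigma^2,\qquad \mathbb E\|J_i\|^2\le L^2 .$$

The model of [1] is the case in which $v$ and $J$ are exact.

**Assumption 3.** The matrices $W(t)$ are deterministic and doubly stochastic. There is $\tau\ge1$ such that any product $\mathcal W$ of at least $\tau$ consecutive matrices, acting blockwise, satisfies $\|\Pi\mathcal Wu\|\le\|\Pi u\|/8$ for all $u$.

The $Q$-strongly connected networks of [1], with the customary positive diagonals and nonzero weights at least $w_{\min}$, have $\tau=\mathcal O(QN^2/w_{\min})$ [26].

**Assumption 4.** For all $k\ge1$, we have $n_k\ge\tau$ and $\sum_{j=1}^ka_j/n_j\le a_k$.

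### C. Preliminaries

The linear regularity assumed in [1] gives $\mathsf d_{\mathcal G}\le Cr$ on $\mathcal G_0$ for some $C$. Our first lemma therefore shows that (8) covers the setting of [1].

**Lemma 1.** *Let $\mu<\infty$. If Assumption 1a–c holds and $\mathsf d_{\mathcal G}\le Cr$ on $\mathcal G_0$, then Assumption 1d holds.*

*Proof.* Let $\psi(u)=\frac\mu{2N}\|u^+\|^2$, $y^*\in\mathcal Y^*$ and $\bar\lambda=\nabla\psi(g(y^*))$. For $y\in\mathcal G$ and $\vartheta\in(0,1)$, convexity and the monotonicity of $\psi$ give

$$\Phi^*\le(1-\vartheta)\phi(y^*)+\vartheta\phi(y)+\psi\big((1-\vartheta)g(y^*)+\vartheta g(y)\big).$$

Equality holds at $\vartheta=0$. Differentiating there shows that $y^*$ minimizes $\phi+\bar\lambda^{\mathsf T}g$ on $\mathcal G$, with value $\Phi^*+\Lambda^2/(2\mu)$. This function is $(L_\phi+L\Lambda)$-Lipschitz on $\mathcal G_0$, so $\kappa=C(L_\phi+L\Lambda)$ suffices. ∎

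Let $\mathcal Z^*$ be the set of pairs $(y,s)$ with $y\in\mathcal G$, $s$ zero-sum, and

$$\phi(y)+\frac\mu2\|(h(y)-s)^+\|^2\le\Phi^*.$$

For $\mu=\infty$, this means $h(y)\le s$ and $\phi(y)\le\Phi^*$. Every zero-sum $s$ satisfies

$$\|g(y)^+\|\le\sqrt N\,\|(h(y)-s)^+\|,\tag{9}$$

with equality for $s=\Pi h(y)$. Hence the first components of the pairs in $\mathcal Z^*$ form exactly $\mathcal Y^*$.

Fix any $(y^*,s^*)\in\mathcal Z^*$. By maximizing over $\lambda$, we see that

$$\phi(y^*)+\langle\lambda,h(y^*)-s^*\rangle-\frac{\|\lambda\|^2}{2\mu}\le\Phi^*\qquad\text{for all }\lambda\ge0.\tag{10}$$

Our bounds use the following constant, which does not involve the graphs:

$$\Delta:=\frac1\gamma\Big(\|y_0-y^*\|^2+\frac{\|s^*\|^2+\sigma^2}{L^2}\Big)+\gamma\big(L_\phi^2+L^2\Lambda^2+\kappa^2\big).$$

The subgradient inequality and $c_{i\omega}(y_i^*)\le0$ give

$$\langle p_j,w_j-y^*\rangle\ge\|p_j\|^2.\tag{11}$$

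In particular, $\|p_j\|\le\|w_j-y^*\|$. By induction and Assumption 2, all variables of the algorithm are square integrable, which justifies the expectations below.

Define the estimation error $M_k:=e_k-A_kh(\hat x_k)$ and its increment $\xi_k:=M_k-M_{k-1}$.

**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb E_{k-1}\xi_k=0$ and*

$$\mathbb E_{k-1}\|\xi_k\|^2\le\frac2{n_k}\big(a_k^2\sigma^2+L^2A_k^2\|\hat x_k-\hat x_{k-1}\|^2\big).$$

*Proof.* Along agent $i$'s segment in Step 2, each component of $g_i$ is convex and Lipschitz in $\vartheta$. For almost every $\vartheta$, its derivative equals the inner product of any subgradient with $\hat x_{k,i}-\hat x_{k-1,i}$. Given the history before $\vartheta_i$ is drawn, the mean of (4) is therefore

$$\int_0^1\frac{d}{d\vartheta}\Big[(A_{k-1}+\vartheta a_k)\,g_i\big((1-\vartheta)\hat x_{k-1,i}+\vartheta\hat x_{k,i}\big)\Big]d\vartheta=A_kg_i(\hat x_{k,i})-A_{k-1}g_i(\hat x_{k-1,i}).$$

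To bound the variance, subtract $a_kg_i(\hat x_{k,i})$ from (4). With $y_i$ the measured point, the difference is $a_k(v_i-g_i(y_i))$ plus

$$a_k\big(g_i(y_i)-g_i(\hat x_{k,i})\big)+(A_{k-1}+\vartheta_ia_k)J_i(\hat x_{k,i}-\hat x_{k-1,i}).$$

Since $a_k(1-\vartheta_i)+A_{k-1}+\vartheta_ia_k=A_k$, the conditional root mean square of this expression is at most $A_kL\|\hat x_{k,i}-\hat x_{k-1,i}\|$. Sum the second moments over $i$, and use the orthogonality of the $n_k$ centered samples. ∎

**Lemma 3** ([27]). *Let $X_k\ge0$ be adapted and satisfy $\mathbb E_{k-1}X_k\le X_{k-1}+\psi_k$, where $\psi_k\ge0$ is $\mathcal F_{k-1}$-measurable and $\sum_k\psi_k<\infty$ w.p.1. Then $X_k$ has a finite limit w.p.1.*

## III. Convergence Analysis

Assumptions 1–4 are in force unless stated otherwise. We first bound the progress of the decisions, the prices and the quotas during one epoch. These bounds add up to a Lyapunov inequality (Theorem 1), which controls the moments of the iterates (Theorem 2). The main result, Theorem 3, follows from them.

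For the decisions, let $\ell_k:=\phi+\langle\lambda_k,h\rangle$.

**Lemma 4.** *For every $k\ge1$,*

$$\begin{aligned}
&\mathbb E_{k-1}\Big[A_k\ell_k(x_k)-A_{k-1}\ell_k(x_{k-1})-a_k\ell_k(y^*)+\frac{a_k}\gamma\|z_k-y^*\|^2+\frac{a_k}{2\gamma}\|\bar z_k-\hat z_k\|^2+\frac{a_kn_k}{4\gamma}r(\bar z_k)^2\Big]\\
&\quad\le\frac{a_{k-1}}\gamma\|z_{k-1}-y^*\|^2+\frac{\delta_k}\gamma\|y_0-y^*\|^2+\frac{2\gamma a_k}{n_k}\big(L_\phi^2+L^2\mathbb E_{k-1}\|\lambda_k\|^2\big).
\end{aligned}$$

*Moreover, $\hat z_k$, $\bar z_k$ and all the points $w_j$ of epoch $k$ lie within distance*

$$\rho_k:=\|\hat z_k-y^*\|+\frac\gamma{n_k}\sum_j\|d_j\|$$

*of $y^*$.*

*Proof.* Write $n=n_k$ and $l=n+j$. Nonexpansiveness of the projection and (11) give

$$\|u_j-y^*\|^2\le\|w_j-y^*\|^2-\frac{2\gamma}l\langle d_j,w_j-y^*\rangle+\frac{2\gamma^2}{l^2}\|d_j\|^2-\frac12\|p_j\|^2.$$

By (6),

$$l\|w_j-y^*\|^2=(l-1)\|u_{j-1}-y^*\|^2+\|\hat z_k-y^*\|^2-\frac l{l-1}\|w_j-\hat z_k\|^2.$$

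Multiply the first relation by $l$, substitute the second, and sum over $j$. Since $l\ge n$,

$$2n\|z_k-y^*\|^2\le2n\|\hat z_k-y^*\|^2-\sum_j\Big(\|w_j-\hat z_k\|^2+2\gamma\langle d_j,w_j-y^*\rangle+\frac n2\|p_j\|^2-\frac{2\gamma^2}n\|d_j\|^2\Big).\tag{12}$$

Condition on the history before inner iteration $j$. The mean of $\|p_j\|^2$ is at least $r(w_j)^2$, and that of $\|d_j\|^2$ is at most $2L_\phi^2+2L^2\|\lambda_k\|^2$. Because $\lambda_k\ge0$, the mean $\bar d_j$ of $d_j$ is a subgradient of $\ell_k$ at $Y_k(w_j)$. Thus

$$a_k\langle\bar d_j,w_j-y^*\rangle=A_k\langle\bar d_j,Y_k(w_j)-Y_k(y^*)\rangle\ge A_k\ell_k(Y_k(w_j))-A_{k-1}\ell_k(x_{k-1})-a_k\ell_k(y^*).$$

Multiply (12) by $a_k/(2n\gamma)$, take $\mathbb E_{k-1}$, and apply Jensen's inequality to the means over $j$. The first claim follows because (3) gives

$$a_k\|\hat z_k-y^*\|^2\le a_{k-1}\|z_{k-1}-y^*\|^2+\delta_k\|y_0-y^*\|^2.$$

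For the second claim, (11) implies $\|w_j-p_j/2-y^*\|\le\|w_j-y^*\|$. Hence $\|u_j-y^*\|\le\|w_j-y^*\|+\gamma\|d_j\|/n$. Since $w_{j+1}$ is a convex combination of $u_j$ and $\hat z_k$, induction completes the proof. ∎

For the prices, define

$$U_k:=A_kh(x_k)+M_k-S_k,\qquad \nu_k:=\frac{U_k^+}{b_k},\qquad D_k:=\frac{b_k}2\|\nu_k\|^2,\qquad \hat\nu_k:=\frac{a_{k-1}}{a_k}\nu_{k-1},$$

with $\nu_0=0$. Since $\langle\lambda,U_k-U_k^+\rangle\le0$ for $\lambda\ge0$, expanding the square gives

$$D_k\ge\langle\lambda,U_k\rangle-\frac{b_k}2\|\lambda\|^2+\frac{b_k}2\|\lambda-\nu_k\|^2,\qquad\lambda\ge0.\tag{13}$$

**Lemma 5.** *For every $k\ge1$,*

$$\begin{aligned}
\mathbb E_{k-1}\Big[D_k-D_{k-1}+\frac{\beta a_k}4\|\lambda_k-\hat\nu_k\|^2\Big]\le\mathbb E_{k-1}\Big[&\langle\lambda_k,A_kh(x_k)-A_{k-1}h(x_{k-1})-T_k\rangle-\frac{a_k}{2\mu}\|\lambda_k\|^2\\
&+\frac{a_k}{4\gamma}\|\bar z_k-\hat z_k\|^2+\frac{\|T_k-T_{k-1}\|^2+\|\xi_k\|^2}{\beta a_k}\Big].
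\end{aligned}$$

*Proof.* Let $\hat U_k=e_k-S_{k-1}-T_{k-1}$. The function $U\mapsto\|U^+\|^2/(2b_k)$ has a $(1/b_k)$-Lipschitz gradient, equal to $\lambda_k$ at $\hat U_k$. Therefore

$$D_k\le\langle\lambda_k,U_k\rangle-\frac{b_k}2\|\lambda_k\|^2+\frac{\|U_k-\hat U_k\|^2}{2b_k}.\tag{14}$$

We have $U_k-\hat U_k=A_k(h(x_k)-h(\hat x_k))-(T_k-T_{k-1})$ and $A_k(x_k-\hat x_k)=a_k(\bar z_k-\hat z_k)$. The last term of (14) is thus at most

$$\frac{a_k}{4\gamma}\|\bar z_k-\hat z_k\|^2+\frac{\|T_k-T_{k-1}\|^2}{\beta a_k}.$$

Subtract (13), at index $k-1$ and with $\lambda=\lambda_k$, from (14). The remaining quadratic terms are controlled by convexity:

$$(b_k-b_{k-1})\|\lambda_k\|^2+b_{k-1}\|\lambda_k-\nu_{k-1}\|^2\ge\frac{a_k}\mu\|\lambda_k\|^2+\beta a_k\|\lambda_k-\hat\nu_k\|^2.$$

In the linear term, $U_k-U_{k-1}=A_kh(x_k)-A_{k-1}h(x_{k-1})-T_k+\xi_k$. Finally, $\hat\nu_k$ is $\mathcal F_{k-1}$-measurable, so Lemma 2 gives

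$$\mathbb E_{k-1}\langle\lambda_k,\xi_k\rangle=\mathbb E_{k-1}\langle\lambda_k-\hat\nu_k,\xi_k\rangle\le\mathbb E_{k-1}\Big[\frac{\beta a_k}4\|\lambda_k-\hat\nu_k\|^2+\frac{\|\xi_k\|^2}{\beta a_k}\Big].$$

Combining these relations proves the claim. ∎

The next lemma is the only place where the mixing time is used. It shows that a fixed contraction per epoch leaves no accumulating network error. Let $m_k:=\Pi B_k$, $\zeta_0:=0$, $Z_0:=0$, and for $k\ge1$,

$$\zeta_k:=\frac{T_k+\eta m_k}{a_k},\qquad Z_k:=\frac{a_k}{2\eta}\|\zeta_k-s^*\|^2+\frac{3\eta}{8a_k}\|m_k\|^2.$$

Consensus preserves sums, so (7) shows that $T_k$ and $S_k$ are zero-sum.

**Lemma 6.** *For every $k\ge1$,*

$$Z_k-Z_{k-1}+\frac\eta{a_k}\|m_k\|^2+\frac{\|T_k-T_{k-1}\|^2}{\beta a_k}\le\langle\lambda_k,T_k-a_ks^*\rangle+\frac{\delta_k}{2\eta}\|s^*\|^2.$$

*Proof.* Put $\pi=a_k\Pi\lambda_k$ and $\hat\zeta=a_{k-1}\zeta_{k-1}/a_k$. Applying $\Pi$ to (7) gives $T_k-T_{k-1}=\eta(\pi+m_{k-1}-m_k)$, and so $\zeta_k-\hat\zeta=\eta\pi/a_k$. Hence

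$$\begin{aligned}
\langle\lambda_k,T_k-a_ks^*\rangle&=\langle\pi,\zeta_k-s^*\rangle-\frac\eta{a_k}\langle\pi,m_k\rangle\\
&=\frac{a_k}{2\eta}\big(\|\zeta_k-s^*\|^2-\|\hat\zeta-s^*\|^2\big)+\frac\eta{a_k}\Big(\frac{\|\pi\|^2}2-\langle\pi,m_k\rangle\Big).
\end{aligned}$$

By convexity, $a_k\|\hat\zeta-s^*\|^2\le a_{k-1}\|\zeta_{k-1}-s^*\|^2+\delta_k\|s^*\|^2$. As $a_{k-1}\le a_k$ and $\beta=16\eta$, it remains to show that

$$\tfrac{11}8\|m_k\|^2-\tfrac38\|m_{k-1}\|^2+\tfrac1{16}\|\pi+m_{k-1}-m_k\|^2-\tfrac12\|\pi\|^2+\langle\pi,m_k\rangle\le0.\tag{15}$$

Let $X=\|\pi\|^2+\|m_{k-1}\|^2$. Since $n_k\ge\tau$, we have $\|m_k\|\le\|\pi+m_{k-1}\|/8$. Thus $\|m_k\|^2\le X/32$ and $\|\pi+m_{k-1}-m_k\|^2\le3X$. Using $\langle\pi,m_k\rangle\le\|\pi\|^2/8+2\|m_k\|^2$, the left side of (15) is at most

$$\Big(\frac{27}{256}+\frac3{16}-\frac38\Big)X\le0.\qquad∎$$

We now combine the three estimates. Define

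$$Q_k:=\sum_{j=1}^k\frac{a_jn_j}{4\gamma}r(\bar z_j)^2,\qquad H_k:=\sum_{j=1}^k\Big(\frac{\beta a_j}4\|\lambda_j-\hat\nu_j\|^2+\frac{a_j}{4\gamma}\|\bar z_j-\hat z_j\|^2+\frac\eta{a_j}\|m_j\|^2\Big),$$

and

$$\begin{aligned}
V_k:={}&A_k(\phi(x_k)-\Phi^*)+D_k-\langle\lambda^*,M_k\rangle+\frac{a_k}\gamma\|z_k-y^*\|^2\\
&+Z_k+Q_k+H_k+a_k\Big(\frac{\beta\Lambda^2}2+2\gamma\kappa^2\Big).
\end{aligned}$$

Note that $V_0=0$.

**Theorem 1.** *For every $k\ge1$,*

$$\mathbb E_{k-1}V_k\le V_{k-1}+\delta_k\Delta_0+\mathbb E_{k-1}\chi_k,\tag{16}$$

$$V_k\ge\frac{a_k}\gamma\|z_k-y^*\|^2+\frac{\beta a_k}2\|\nu_k-\lambda^*\|^2+Z_k+\frac{Q_k}2+H_k,\tag{17}$$

*where*

$$\Delta_0=\frac{\|y_0-y^*\|^2}\gamma+\frac{\|s^*\|^2}{2\eta}+\frac{\beta\Lambda^2}2+2\gamma\kappa^2,\qquad \chi_k=\frac{2\gamma a_k}{n_k}\big(L_\phi^2+L^2\|\lambda_k\|^2\big)+\frac{\|\xi_k\|^2}{\beta a_k}.$$

*Proof.* Add Lemmas 4–6. The terms involving $A_kh(x_k)-A_{k-1}h(x_{k-1})$, $\langle\lambda_k,T_k\rangle$ and $\|T_k-T_{k-1}\|^2$ cancel. Applying (10) with $\lambda=\lambda_k$ gives (16).

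Since $A_kx_k=\sum_{j\le k}a_j\bar z_j$, convexity, Cauchy–Schwarz and Assumption 4 yield

$$A_kr(x_k)\le\sum_{j\le k}a_jr(\bar z_j)\le2\sqrt{\gamma a_kQ_k}.\tag{18}$$

Use (13) with $\lambda=\lambda^*$, the identity $\langle\lambda^*,S_k\rangle=0$, and (8). This gives

$$A_k(\phi(x_k)-\Phi^*)+D_k-\langle\lambda^*,M_k\rangle+\frac{\beta a_k\Lambda^2}2\ge\frac{\beta a_k}2\|\nu_k-\lambda^*\|^2-\kappa A_kr(x_k).$$

By (18), $\kappa A_kr(x_k)\le Q_k/2+2\gamma\kappa^2a_k$, and (17) follows. ∎

The noise term $\chi_k$ depends on prices and decisions that are not bounded in advance. The next theorem bounds them through $V_k$ itself. Let $\theta_k$ be the maximum of $\|y(t)-x_k\|$ over the iterations $t$ of epoch $k$.

**Theorem 2.** *For every $k\ge1$,*

$$\mathbb EV_k\le400\Delta a_k,\qquad \mathbb E\chi_k\le\frac{400\Delta a_k}{n_k},\qquad \mathbb E\|M_k\|^2\le400\beta\Delta a_k^2,\qquad \mathbb E\theta_k^2\le c\gamma\Delta\alpha_k^2.$$

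*Proof.* Fix $k$, and let

$$\Omega=\max\Big\{200\Delta,\ \max_{1\le j\le k}\mathbb EV_j/a_j\Big\}<\infty.$$

The definitions give $\Delta_0+2\gamma L_\phi^2+2\sigma^2/\beta\le200\Delta$. For $j\le k$, (3) and (17) imply

$$[\![\hat z_j-y^*]\!]\le\sqrt{\gamma\Omega},\qquad [\![\lambda_j]\!]\le[\![\lambda_j-\hat\nu_j]\!]+[\![\nu_{j-1}]\!]\le(2+2\sqrt2)\sqrt{\Omega/\beta}\le5\sqrt{\Omega/\beta}.$$

Every direction $d$ in epoch $j$ therefore satisfies

$$\gamma^2\mathbb E\|d\|^2\le2\gamma^2L_\phi^2+\gamma\Omega/8\le\gamma\Omega.$$

It follows that $[\![\rho_j]\!]\le2\sqrt{\gamma\Omega}$. By Lemma 4, the points $\hat z_j$ and $\bar z_j$ have root mean square distance at most $2\sqrt{\gamma\Omega}$ from $y^*$. The same holds for $\hat x_{j-1}$, which is a deterministic convex combination of such points and $y_0$.

Next,

$$A_j(\hat x_j-\hat x_{j-1})=a_{j-1}(\bar z_{j-1}-\hat z_{j-1})+a_j(\hat z_j-\hat x_{j-1}),$$

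where the first term is absent for $j=1$. Hence

$$A_j[\![\hat x_j-\hat x_{j-1}]\!]\le8a_j\sqrt{\gamma\Omega}.\tag{19}$$

Lemma 2 and $\beta=400\gamma L^2$ now give

$$\mathbb E\chi_j\le\frac{a_j}{n_j}\Big(2\gamma L_\phi^2+\frac{2\sigma^2}\beta+\frac{50+128}{400}\,\Omega\Big).\tag{20}$$

Summing (16) and using Assumption 4, we obtain $\mathbb EV_j\le a_j(200\Delta+\Omega/2)$ for $j\le k$. Thus $\Omega\le400\Delta$, which proves the first two bounds.

The third bound follows from

$$\mathbb E\|M_k\|^2=\sum_{j\le k}\mathbb E\|\xi_j\|^2\le\beta a_k\sum_{j\le k}\mathbb E\chi_j.$$

Finally, the locations of the measurements in Steps 2 and 3 give $\theta_k\le\|\hat x_k-\hat x_{k-1}\|+2\alpha_k\rho_k$. The fourth bound follows from (19) and the estimate of $\rho_k$. ∎

To pass from $x_k$ to the operating points, put

$$\epsilon_k:=\beta\alpha_k\|\nu_k\|+\frac{\|M_k\|}{A_k}+L\theta_k,\qquad F_k:=\frac{V_k+\Lambda\|M_k\|}{A_k}+L_\phi\theta_k.$$

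**Corollary 1.** *Every $y\in\mathcal G_0$ with $\|y-x_k\|\le\theta_k$ satisfies*

$$r(y)\le r(x_k)+\theta_k,\qquad \|(h(y)-s_k)^+\|\le\frac{\|\nu_k\|}\mu+\epsilon_k,\qquad \phi(y)+\frac{\|\nu_k\|^2}{2\mu}\le\Phi^*+F_k.\tag{21}$$

*In addition,*

$$[\![r(x_k)]\!]+\frac{[\![\epsilon_k]\!]}L\le c\alpha_k\sqrt{\gamma\Delta},\qquad L[\![\nu_k]\!]\le c\sqrt{\Delta/\gamma},\qquad \mathbb EF_k\le c\Delta\alpha_k.\tag{22}$$

*Proof.* For (21), use Lipschitz continuity, the definition of $V_k$, and the relations

$$h(x_k)-s_k\le\frac{b_k\nu_k-M_k}{A_k},\qquad \frac{b_k}{A_k}=\beta\alpha_k+\frac1\mu,\qquad \frac{D_k}{A_k}\ge\frac{\|\nu_k\|^2}{2\mu}.$$

For (22), combine (17), (18) and Theorem 2 with $\max\{L_\phi,L\Lambda\}\le\sqrt{\Delta/\gamma}$. ∎

We can now state the main result. Recall that $y(t)$ is the point measured at iteration $t$, and that $\mu=\infty$ is the original problem.

**Theorem 3.** *Let $\mu\in(0,\infty]$ and $\gamma>0$, and suppose that Assumptions 1–4 hold.*

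*(i) For every iteration $t$ of epoch $k$,*

$$\mathbb E\,r(y(t))^2\le c\gamma\Delta\alpha_k^2.$$

*If $\mu=\infty$, then*

$$\mathbb E|\phi(y(t))-\Phi^*|\le c\Delta\alpha_k,\qquad \mathbb E\|g(y(t))^+\|^2\le cN\gamma L^2\Delta\alpha_k^2.$$

*If $\mu<\infty$, then*

$$\mathbb E|\Phi(y(t))-\Phi^*|\le c\Delta\big(\alpha_k+\mu\gamma L^2\alpha_k^2\big).$$

*(ii) The schedule $a_k=k$, $n_k=\max\{k,\tau\}$ satisfies Assumption 4, and in (i) it gives*

$$\alpha_k\le4\Big(\frac1{\sqrt t}+\frac\tau t\Big)\qquad\text{for every }t\ge1.$$

*The errors in (i) also tend to zero w.p.1. If $\mathcal Y^*$ is bounded, then $\mathsf d_{\mathcal Y^*}(y(t))\to0$ w.p.1.*

*(iii) If $a_k=1$ for all $k\ge1$, then $y(t)$ converges w.p.1 to a random point of $\mathcal Y^*$, whether or not $\mathcal Y^*$ is bounded. The choice $n_k=\max\{\lceil4k\ln^2(k+1)\rceil,\tau\}$ is admissible and gives*

$$\alpha_k\le c\Big(\frac{\ln(t+1)}{\sqrt t}+\frac\tau t\Big).$$

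*Proof.* (i) Let $y=y(t)$. For $\mu=\infty$, (21) gives

$$\langle\lambda^*,h(y)\rangle=\langle\lambda^*,h(y)-s_k\rangle\le\Lambda\epsilon_k.$$

By (8), (9) and (21), it follows that

$$-\kappa r(y)-\Lambda\epsilon_k\le\phi(y)-\Phi^*\le F_k,\qquad\|g(y)^+\|\le\sqrt N\epsilon_k.\tag{23}$$

For $\mu<\infty$, we have $\langle\lambda^*,h(y)\rangle-\Lambda^2/(2\mu)\le\frac\mu{2N}\|g(y)^+\|^2$. The same three relations give

$$-\kappa r(y)\le\Phi(y)-\Phi^*\le F_k+\|\nu_k\|\epsilon_k+\frac\mu2\epsilon_k^2.\tag{24}$$

Take expectations, and apply Cauchy–Schwarz, (21), (22) and $\kappa\le\sqrt{\Delta/\gamma}$.

(ii) Assumption 4 is immediate. The bound on $\alpha_k$ follows from $\alpha_k=2/(k+1)$ and $t\le2k\max\{k,\tau\}$.

By (22), $\sum_k\mathbb E[r(x_k)^2+\sqrt k\,\epsilon_k^2]<\infty$. Hence $r(x_k)\to0$ and $k^{1/4}\epsilon_k\to0$ w.p.1.

Apply Lemma 3 to $V_k/k^{3/2}$. By (16) and Theorem 2, the additive terms have summable expectations, so this sequence converges w.p.1. Its expectation tends to zero, and Fatou's lemma shows that its limit is zero. Consequently $F_k\to0$, and (17) gives $\|\nu_k\|=o(k^{1/4})$. Relations (21), (23) and (24) now show that the errors vanish w.p.1.

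For the last claim, consider the maximum of $\Phi-\Phi^*$, $r$ and, when $\mu=\infty$, $\|g^+\|$. This function is convex, continuous and nonnegative on $\mathcal G_0$, with zero set $\mathcal Y^*$. If $\mathcal Y^*$ is compact, the function is bounded away from zero on $\{\mathsf d_{\mathcal Y^*}=\varepsilon\}$ for each $\varepsilon>0$. By convexity, the same holds on $\{\mathsf d_{\mathcal Y^*}\ge\varepsilon\}$. Thus $\mathsf d_{\mathcal Y^*}(y(t))\to0$.

(iii) Here $\alpha_k=1/k$, $\delta_k=0$ for $k\ge2$, and $\sum_k\mathbb E\chi_k<\infty$. By Lemma 3, $V_k$ converges w.p.1 for each fixed reference pair in $\mathcal Z^*$. All statements below hold w.p.1.

By (17), the sequences $z_k$, $\zeta_k$, $\nu_k$ and $H_k$ are bounded. Boundedness of $H_k$ implies $\bar z_k-z_{k-1}\to0$ and $m_k\to0$. Since

$$x_k=\frac1k\sum_{j=1}^k\bar z_j,\qquad s_k=\frac1k\sum_{j=1}^k(\zeta_j-\eta m_j),$$

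the sequence $(x_k,s_k)$ is bounded, and

$$(x_k,s_k)-\frac1k\sum_{j=1}^k(z_j,\zeta_j)\to0.\tag{25}$$

As $\sum_k\alpha_k^2<\infty$, (22) gives $r(x_k)\to0$ and $\epsilon_k\to0$. Hence also $\theta_k\to0$ and $F_k\to0$. Applying (21) at $y=x_k$ shows that every cluster point of $(x_k,s_k)$ belongs to $\mathcal Z^*$.

Equip the pairs with the inner product $\langle y,y'\rangle/\gamma+\langle s,s'\rangle/(2\eta)$. Choose finitely many pairs in $\mathcal Z^*$ that span its affine hull. For any two of them, the difference of the corresponding values of $V_k$ is the difference of their squared distances from $(z_k,\zeta_k)$. All these differences converge. Therefore the orthogonal projection of $(z_k,\zeta_k)$ onto the affine hull converges.

By (25), the projection of $(x_k,s_k)$ has the same limit. Every cluster point of $(x_k,s_k)$ equals its own projection, so there is only one. Since $\theta_k\to0$, the sequence $y(t)$ converges to its first component, which lies in $\mathcal Y^*$.

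Finally, $\sum_k1/(k\ln^2(k+1))<4$, so the stated $n_k$ is admissible. The rate follows from $k\le t\le2kn_k$. ∎

Under the assumptions of [1], Lemma 1 and part (ii) give

$$\mathbb E\,\Phi(P_{\mathcal G}(y(t)))-\Phi^*=\mathcal O(1/\sqrt t),\qquad \mathbb E\,\mathsf d_{\mathcal G}^2(y(t))=\mathcal O(1/t).$$

The corresponding bounds in [1, Theorem 3(i)] are both $\mathcal O(1/\sqrt t)$, for averages and under a boundedness hypothesis.

Knowledge of $\tau$ matters only during an initial period.

**Corollary 2.** *Suppose that Assumptions 1–3 hold, and take $a_k=n_k=k$. For all sufficiently large $t$, the bounds of Theorem 3(i) hold with $\alpha_k$ replaced by $1/\sqrt t$. The constant $c$ remains absolute.*

*Proof.* Only Lemma 6 uses $n_k\ge\tau$. Thus (16) holds for $k\ge\tau$, while (17) and (18) hold for all $k$. Repeat the proof of Theorem 2 with $200\Delta+\max_{j\le\tau}\mathbb EV_j$ in place of $200\Delta$. This shows that $\mathbb EV_k/k$ is bounded.

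Now let $\Omega=\max\{200\Delta,\limsup_k\mathbb EV_k/k\}$. Any fixed finite set of epochs has vanishing weight in $\hat x_j$. The estimates leading to (20) therefore hold for the upper limits as $j\to\infty$, with (19) divided by $a_j$. Summing (16) gives $\Omega\le200\Delta+\Omega/2$.

Theorem 2 and Corollary 1 consequently hold for all large $k$, with larger absolute constants. The proof of Theorem 3(i) applies, and $t\le2k^2$. ∎

**Remark 1 (sharpness in $t$ and $\tau$).** The order $1/\sqrt t$ is optimal already for one agent without global constraints [28]. The term $\tau/t$ is necessary by the standard chain argument [9], [29], as follows. Consider methods that start at zero and form vectors from local first-order information by linear combinations, positive parts, products with $J_i$ or $J_i^{\mathsf T}$, and exchanges of $K$-vectors.

Let two agents average once every $\tau$ iterations, and put $K=\lfloor t/\tau\rfloor+2$. Take $\phi=0$, no noise, and the global constraints

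$$y^{(j-1)}-y^{(j)}\le0,\qquad j=1,\dots,K,$$

where $y^{(0)}:=K^{-1/2}$ is a constant. Agent 1 holds this constant and the odd coordinates, and agent 2 holds the even coordinates. With $y^*=K^{-1/2}\mathbf 1$, we have $\|y^*\|=1$, $\|\Pi h(y^*)\|\le\sqrt2$, $L=\sqrt2$ and $\Lambda=\kappa=0$.

By induction, after $n$ exchanges only the first $n+1$ coordinates of $y$ can be nonzero. Hence $y^{(K)}(t)=0$, and the constraint values sum to $K^{-1/2}$. It follows that $\|g(y(t))^+\|\ge1/K\ge\tau/(3t)$ for $t\ge\tau$. We make no claim of optimality in the other problem parameters.

**Remark 2 (unbalanced graphs).** The proofs need only that the map producing $B_k$ preserve sums and contract as in Assumption 3. This can also be arranged on uniformly strongly connected directed graphs with column-stochastic out-degree weights.

Let $C_1$ and $C_2$ be the weight products over the two halves of Step 3. Let $R=\operatorname{diag}(C_1\mathbf 1)^{-1}C_1$, which push-sum implements with one extra scalar per message. Use the map

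$$\mathcal W=R+C_2(I-R).$$

Then $\mathcal W\mathbf 1=\mathbf 1$, $\mathbf 1^{\mathsf T}\mathcal W=\mathbf 1^{\mathsf T}$, and

$$\|\mathcal W\Pi\|\le(1+\sqrt N)\|R\Pi\|+\|C_2\Pi\|.$$

The columns of such weight products agree up to a geometrically decaying error, and their row sums are bounded away from zero [30]. The right side is therefore at most $1/8$ once $n_k$ exceeds a fixed $\tau$, and Theorem 3 holds with this $\tau$.

## IV. Conclusion

Globally coupled convex problems can be solved exactly from noisy measurements of both costs and constraints, with the agents exchanging only price information. Every operating point obeys an $\mathcal O(1/\sqrt t+\tau/t)$ bound, so the network ceases to affect the order of the bound after about $\tau^2$ iterations. A second schedule gives almost sure convergence to one solution with a logarithmic loss. The method requires a common Lipschitz bound for the constraints and noiseless links, and we have not optimized its numerical constants.
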